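\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\ip}[1]{\langle #1\rangle_{\Omega}}
\newcommand{\onorm}[1]{\lVert #1\rVert_{\Omega}}
\newcommand{\efe}{\textup{EFE}}
\newcommand{\lse}{\textup{LSE}}

\title{Entry-Specific Matrix Estimation through One Identity\\ and One Half-Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An additive matrix is observed with noise on an arbitrary set of positions. Chen, Xi and Yu proved that the minimax squared error for a single entry is of order $\sigma^2R$, where $\sigma$ is the noise level and $R$ is the effective resistance between the entry's row and column in the observation graph. Their lower bound holds locally at every signal, and their upper bound is attained by an electrical flow estimator that coincides with least squares. We give a simpler, self-contained proof. The graph enters through one identity: the voltage differences form an additive matrix whose inner product with any additive matrix returns the target entry. The lower bound then follows from the symmetry of the noise and the expansion of a square. It uses no divergence between distributions, no reduction to testing and no Gaussian integral, and it improves the constant from $2/27$ to $1/(2+2\ee)>1/8$.
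\end{abstract}

\section{Introduction}

When a matrix is sampled irregularly, the data may determine some entries accurately and say nothing about others. An error bound averaged over the matrix hides this difference, so one would like a separate guarantee for each entry. The data take the form
\begin{equation}\label{eq:model}
M=\Omega\circ(M^\ast+E),
\end{equation}
with a fixed pattern $\Omega\in\{0,1\}^{n\times m}$, an unknown signal $M^\ast\in\R^{n\times m}$ and a noise matrix $E$. Here $\circ$ is the entrywise product.

Chen, Xi and Yu~\cite{cxy} determined the optimal error for every entry and every pattern when the signal is additive. Their argument draws on electrical network theory, generalized inverses of block matrices, and information-theoretic lower bounds. This paper addresses the following question.

\begin{center}
\fbox{\parbox{0.85\textwidth}{\centering\itshape
Which facts about the graph and the noise are really needed to show that effective resistance governs the minimax error of each entry?}}
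\end{center}

\subsection{Additive Matrices}

\begin{defn}[Additivity]
Call $X\in\R^{n\times m}$ \emph{additive} if $X_{k\ell}=a_k+b_\ell$ for all $k,\ell$, with $a\in\R^n$ and $b\in\R^m$.
\end{defn}

Additive matrices form a linear space. The main result of~\cite{cxy}, Theorems~4 and~5 there, is a pair of matching bounds on this space. Let $R$ be the effective resistance between row $i$ and column $j$, defined in Subsection~\ref{sub:graph}. Under independent sub-Gaussian noise, the electrical flow estimator of $M^\ast_{ij}$ has variance at most $\sigma^2R$ and obeys the corresponding tail bound. Under Gaussian noise, each additive signal has an additive alternative such that every estimator has mean squared error at least $2\sigma^2R/27$ at one of the two.

\subsection{Summary of Contributions}

\noindent 1) We prove both bounds at full strength, for the same estimator and under the same assumptions (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The proof rests on two short lemmas.
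\begin{itemize}
\item Lemma~\ref{lem:identity} is the identity $\ip{V,X}=X_{ij}$, where $V$ is the matrix of voltage differences and $X$ is any additive matrix. The choice $X=M^\ast$ gives the error of the estimator, and $X=V$ gives its variance. Thomson's principle and optimization over flows are not needed.
\item Lemma~\ref{lem:half} compares two risks directly on a half-space of probability $1/2$. It replaces Le Cam's testing bound, Pinsker's inequality and the Gaussian Kullback--Leibler formula.
\end{itemize}

\noindent 2) We obtain the companion results of~\cite{cxy} from the same identity. Taking $X$ to be the least squares fit proves the equivalence with least squares in one line (Theorem~\ref{thm:lse}), where~\cite{cxy} computes two pseudo-inverses in block form. The minimum-variance property, which~\cite{cxy} deduces from a theorem quoted from~\cite{shao}, takes one application of Cauchy--Schwarz (Theorem~\ref{thm:umvue}).

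\medskip
None of these proofs relies on a cited result. The rank-1 results of~\cite{cxy} are separate from the main theorem, and we comment on them in Section~\ref{sec:rank1}.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and identify $\Omega$ with the set of observed positions. Put
\[
\ip{X,Y}=\sum_{(k,\ell)\in\Omega}X_{k\ell}Y_{k\ell},\qquad \onorm{X}^2=\ip{X,X}.
\]
The data $M$ is a point of $\R^\Omega$, and an estimator of an entry is a measurable function $T:\R^\Omega\to\R$. A subscript, as in $\E_X$, indicates that the signal is $X$. The standard basis vectors are $e_k$, and $\ee=\exp(1)$.

\section{Related Literature}

\paragraph{Variance and Effective Resistance.}
Tjur~\cite{tjur} identified the variances of treatment contrasts in the additive block model with effective resistances. The same correspondence appears in clock synchronization~\cite{karp} and in estimation from relative measurements~\cite{barooah}. Kir\'aly and Theran~\cite{kiraly} found the variance-minimizing combination of path estimators for an entry of a rank-1 matrix under multiplicative noise, a model that becomes additive after taking logarithms. Lemma~\ref{lem:identity} is the finite bipartite case of the fact that voltages form a reproducing kernel for the energy inner product; see Jorgensen and Pearse~\cite{jp}.

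\paragraph{Two-Point Lower Bounds.}
The local minimax criterion comes from Cai and Low~\cite{cailow}, and we take from~\cite{cxy} the idea of perturbing the signal by voltages. The shortest standard substitute for their Kullback--Leibler argument that we know bounds the risk by the Hellinger affinity through Cauchy--Schwarz (see, e.g.,~\cite[Lemma~A.3]{sj}), and then evaluates the affinity as a Gaussian integral. Lemma~\ref{lem:half} needs neither step. Its underlying device, restricting to an event on which the likelihood ratio is bounded below, is classical~\cite[Chapter~2]{tsybakov}, as is the use of an event of probability $1/2$ for a normal mean~\cite[Chapter~3]{kk}. Theorem~\ref{thm:umvue} uses the Hammersley--Chapman--Robbins argument~\cite{hammersley,cr}, whose iteration for minimax bounds is studied by Low~\cite{low}. We claim none of these devices as new. Our contribution is the short proof of the results of~\cite{cxy} that they give when combined with Lemma~\ref{lem:identity}.

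\section{Entry-Specific Estimation for Additive Matrices}

We recall the graph and the estimator of~\cite{cxy}, prove the identity, and then derive the guarantees.

\subsection{Graph Construction}\label{sub:graph}

The bipartite graph $\cG(\Omega)$ has row vertices $u_1,\dots,u_n$ and column vertices $v_1,\dots,v_m$, numbered $1,\dots,n+m$ in that order. It has an edge $u_kv_\ell$ for each $(k,\ell)\in\Omega$. Call the pair $(i,j)$ \emph{connected} if a path joins $u_i$ to $v_j$. The graph as a whole may be disconnected. Its incidence matrix $B$ and Laplacian $L$ are given by
\[
(Bx)_{k\ell}=x_k-x_{n+\ell}\quad\text{for }x\in\R^{n+m},\ (k,\ell)\in\Omega,\qquad L=B^\top B.
\]
Let $L^+$ be the Moore--Penrose inverse of $L$. For a connected pair $(i,j)$, set
\[
d=e_i-e_{n+j},\qquad \phi=L^+d,\qquad R=R(u_i,v_j)=d^\top L^+d.
\]
The vector $\phi$ lists the voltages, $B\phi$ is the unit electrical flow from $u_i$ to $v_j$, and $R$ is the effective resistance.

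\subsection{Network Flow Estimator}

The flow $B\phi$ is defined only at observed positions, but its formula makes sense everywhere. Define the \emph{voltage matrix} of the pair $(i,j)$ by
\[
V_{k\ell}=\phi_k-\phi_{n+\ell},\qquad (k,\ell)\in[n]\times[m].
\]
The \emph{electrical flow estimator} (EFE) weights each observation by the current on its edge, so
\[
\hat M^{\efe}_{ij}=\ip{V,M}.
\]
The point of the extension is that the weight matrix $V$ is itself additive.

\begin{lem}\label{lem:identity}
Let $(i,j)$ be connected. Every additive matrix $X$ satisfies
\begin{equation}\label{eq:identity}
\ip{V,X}=X_{ij}.
\end{equation}
In particular, $\onorm{V}^2=V_{ij}=R>0$.
\end{lem}

\begin{proof}
If $Lx=0$, then $\lVert Bx\rVert^2=x^\top Lx=0$, so $x$ is constant along paths and $d^\top x=0$. As $L$ is symmetric, $d$ lies in its range, and hence $L\phi=d$. Now write $X_{k\ell}=a_k+b_\ell$ and take $x=(a,-b)$. Then
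\[
\ip{V,X}=(B\phi)^\top Bx=(L\phi)^\top x=d^\top x=X_{ij}.
\]
The choice $X=V$ gives $\onorm{V}^2=V_{ij}=d^\top\phi=R$. Taking the all-ones matrix for $X$ shows that $V$ is not identically zero on $\Omega$, so $R>0$.
\end{proof}

Let $\hat M^{\lse}$ be any least squares fit, that is, any minimizer of $\onorm{M-X}^2$ over additive $X$.

\begin{thm}[{\cite[Theorem~1]{cxy}}]\label{thm:lse}
For every connected pair $(i,j)$, we have $\hat M^{\efe}_{ij}=\hat M^{\lse}_{ij}$.
\end{thm}

\begin{proof}
The residual $M-\hat M^{\lse}$ is orthogonal on $\Omega$ to all additive matrices, including $V$. By~\eqref{eq:identity}, $\ip{V,M}=\ip{V,\hat M^{\lse}}=\hat M^{\lse}_{ij}$.
\end{proof}

\subsection{Theoretical Guarantees}

We treat centered noise first, then sub-Gaussian and Gaussian noise. The signal $M^\ast$ is additive throughout. For a connected pair, \eqref{eq:model} and~\eqref{eq:identity} give the error exactly:
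\begin{equation}\label{eq:error}
\hat M^{\efe}_{ij}-M^\ast_{ij}=\ip{V,E}.
\end{equation}

\subsubsection{Identifiability and Unbiasedness}

\begin{assum}\label{as:mean}
Every $E_{k\ell}$ has mean zero.
\end{assum}

\begin{thm}[{cf.~\cite[Theorems~2 and~3]{cxy}}]\label{thm:ident}
If $(i,j)$ is connected, then $\hat M^{\efe}_{ij}$ is unbiased under Assumption~\ref{as:mean}. Otherwise, there are two additive matrices that agree on $\Omega$ and differ at $(i,j)$.
\end{thm}

\begin{proof}
The first claim follows from~\eqref{eq:error}. For the second, let $x$ be the indicator vector of the component of $u_i$. The additive matrix $(x_k-x_{n+\ell})_{k,\ell}$ agrees with the zero matrix on $\Omega$ and equals $1$ at $(i,j)$.
\end{proof}

\subsubsection{Error Upper Bound and Minimax Lower Bound}

\begin{assum}\label{as:subg}
The $E_{k\ell}$ are independent, and for some $\sigma>0$ each satisfies $\E\exp(tE_{k\ell})\le\exp(t^2\sigma^2/2)$ for all $t\in\R$.
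\end{assum}

\begin{thm}[{\cite[Theorem~4]{cxy}}]\label{thm:upper}
Let Assumptions~\ref{as:mean} and~\ref{as:subg} hold. Every connected pair satisfies $\var[\hat M^{\efe}_{ij}]\le\sigma^2R(u_i,v_j)$, with equality when all noise variances equal $\sigma^2$. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\big(\hat M^{\efe}_{ij}-M^\ast_{ij}\big)^2\le2\sigma^2R(u_i,v_j)\log(2nm/\delta)\qquad\text{for all connected }(i,j).
\]
\end{thm}

\begin{proof}
Expanding Assumption~\ref{as:subg} at $t=0$ gives $\var[E_{k\ell}]\le\sigma^2$. By~\eqref{eq:error}, the variance of the estimator is $\sum_{\Omega}V_{k\ell}^2\var[E_{k\ell}]$, and the first claim follows from $\onorm{V}^2=R$. The rest is the usual Chernoff bound. For $s>0$ and $t=s/(\sigma^2R)$, Markov's inequality and independence give
\[
\Prob\big[\pm\ip{V,E}\ge s\big]\le\exp\big(-ts+t^2\sigma^2R/2\big)=\exp\big(-s^2/(2\sigma^2R)\big).
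\]
At $s^2=2\sigma^2R\log(2nm/\delta)$ this equals $\delta/(2nm)$. Sum over both signs and at most $nm$ pairs.
\end{proof}

As in the proof in~\cite{cxy}, the lower bound concerns Gaussian noise. Such noise satisfies Assumptions~\ref{as:mean} and~\ref{as:subg}, so the bound also applies to the worst case over that class. The estimator is allowed to know $\sigma$.

\begin{assum}\label{as:gauss}
The $E_{k\ell}$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$.
\end{assum}

The idea is as follows. Half of the time, the noise pushes the data from the signal $X$ toward a nearby alternative $Y$. Such data are almost as likely under $Y$ as under $X$, yet no estimate can be close to both $X_{ij}$ and $Y_{ij}$. Write $r_X(T)=\E_X[(T-X_{ij})^2]$ for the risk.

\begin{lem}\label{lem:half}
Let Assumption~\ref{as:gauss} hold, and let $X,Y$ be any matrices with $\onorm{Y-X}^2=2\sigma^2$. Every estimator $T$ satisfies
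\[
r_X(T)+\ee\, r_Y(T)\ge\tfrac14(Y_{ij}-X_{ij})^2.
\]
\end{lem}

\begin{proof}
Under $X$ the data have density $p_X(z)=c\exp(-\onorm{z-X}^2/(2\sigma^2))$, where $c$ does not depend on $X$. This density is symmetric about $X$, so it gives mass $1/2$ to the half-space
\[
H=\{z\in\R^\Omega:\ \ip{z-X,\,Y-X}\ge0\}.
\]
For $z\in H$, expanding the square gives $\onorm{z-Y}^2\le\onorm{z-X}^2+2\sigma^2$, that is, $\ee\,p_Y(z)\ge p_X(z)$. Using $s^2+t^2\ge(s-t)^2/2$, we conclude that
\[
r_X(T)+\ee\,r_Y(T)\ge\int_H\big[(T-X_{ij})^2+(T-Y_{ij})^2\big]\,p_X\ge\frac{(Y_{ij}-X_{ij})^2}{2}\cdot\frac12.\qedhere
\]
\end{proof}

\begin{thm}[{\cite[Theorem~5]{cxy}, with a larger constant}]\label{thm:lower}
Let Assumption~\ref{as:gauss} hold. For every additive $X^\ast$ and every connected pair $(i,j)$,
\[
\sup_{Y^\ast}\ \inf_{\hat M}\ \max_{M^\ast\in\{X^\ast,Y^\ast\}}\E_{M^\ast}\big[(\hat M_{ij}-M^\ast_{ij})^2\big]\ge\frac{\sigma^2R(u_i,v_j)}{2+2\ee}>\frac{2\sigma^2R(u_i,v_j)}{27},
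\]
where $Y^\ast$ ranges over additive matrices and $\hat M$ over all estimators.
\end{thm}

\begin{proof}
Take the additive matrix $Y^\ast=X^\ast+\sigma\sqrt{2/R}\,V$. By Lemma~\ref{lem:identity}, we have $\onorm{Y^\ast-X^\ast}^2=2\sigma^2$ and $(Y^\ast_{ij}-X^\ast_{ij})^2=2\sigma^2R$. By Lemma~\ref{lem:half}, the larger of the two risks, multiplied by $1+\ee$, is at least $\sigma^2R/2$.
\end{proof}

This completes the proof of the main theorem. Randomized estimators are covered too, since the inequality in Lemma~\ref{lem:half} can be averaged over the random seed.

\begin{remark}
In this application, $H$ is the event $\{\hat M^{\efe}_{ij}\ge X^\ast_{ij}\}$. The lower bound for all estimators thus comes from the fact that the electrical flow estimator overshoots half of the time.
\end{remark}

\begin{remark}
The same argument shows that the dependence on $\delta$ in Theorem~\ref{thm:upper} is necessary. For $\delta<1/4$, put $\lambda=\log(1/(4\delta))$ and $Y=X+\sigma\sqrt{2\lambda/R}\,V$. Then $\ee^\lambda p_Y\ge p_X$ on $H$. Every real number has squared distance at least $\lambda\sigma^2R/2$ from $X_{ij}$ or from $Y_{ij}$. The probabilities $q_X,q_Y$ of a squared error this large under the two signals therefore satisfy $q_X+\ee^\lambda q_Y\ge1/2$. One of them is at least $\ee^{-\lambda}/4=\delta$.
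\end{remark}

\subsubsection{Uniformly Minimum-Variance Unbiased Estimator (UMVUE)}

Small steps in the same direction $V$ give two exact optimality statements. The first is Theorem~6 of~\cite{cxy}. The second is the classical minimaxity of least squares, which here makes the worst-case minimax risk exactly $\sigma^2R$.

\begin{thm}\label{thm:umvue}
Let Assumption~\ref{as:gauss} hold, let $(i,j)$ be connected, and let $X$ range over additive matrices.
\begin{enumerate}
\item[(a)] If $\E_XT=X_{ij}$ for all $X$, then $\var_X[T]\ge\sigma^2R$ for all $X$.
\item[(b)] Every estimator $T$ has $\sup_X r_X(T)\ge\sigma^2R$.
\end{enumerate}
The estimator $\hat M^{\efe}_{ij}$ attains both bounds for every $\sigma$. It is thus the UMVUE and is minimax.
\end{thm}

\begin{proof}
Put $\tau=\sigma\sqrt R$. For $h>0$ let $D=h\tau V/R$, so that $D_{ij}=h\tau$ and $\onorm{D}=h\sigma$. Under $X$, the variable $Z=\ip{V,M-X}/\tau$ is standard normal. The likelihood ratio $p_{X+D}/p_X=\exp(hZ-h^2/2)$ therefore has mean $1$ and variance $\ee^{h^2}-1$. If $\var_X[T]$ is finite, the covariance of $T$ with this ratio is $\E_{X+D}T-\E_XT$, and Cauchy--Schwarz gives
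\begin{equation}\label{eq:step}
(\E_{X+D}T-\E_XT)^2\le(\ee^{h^2}-1)\var_X[T].
\end{equation}
In~(a), the left side is $h^2\tau^2$. Divide by $h^2$ and let $h\to0$.

In~(b), suppose the supremum is $\rho^2<\infty$, with $\rho\ge0$. The absolute bias and the standard deviation of $T$ are then at most $\rho$ at every signal. Applying~\eqref{eq:step} along $0,D,\dots,ND$ yields
\[
Nh\tau-2\rho\le\E_{ND}T-\E_0T\le N\rho\sqrt{\ee^{h^2}-1}.
\]
Divide by $Nh$, let $N\to\infty$, and then let $h\to0$ to get $\tau\le\rho$. Attainment follows from Theorems~\ref{thm:ident} and~\ref{thm:upper}.
\end{proof}

\subsection{Application to Panel Data with Two-Way Fixed Effects}

In the panel model of~\cite{cxy}, the mean outcomes under control and treatment are additive matrices $F^\ast,G^\ast\in\R^{n\times m}$. They are observed on disjoint sets $\Omega^0,\Omega^1$, and the target is $\beta_{ij}=G^\ast_{ij}-F^\ast_{ij}$. For a pair connected in both graphs, let $V^0,V^1$ be the voltage matrices and $R^0,R^1$ the resistances. By~\eqref{eq:error}, the difference $\hat\beta_{ij}$ of the two electrical flow estimators has error
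\[
\langle V^1,E\rangle_{\Omega^1}-\langle V^0,E\rangle_{\Omega^0}.
\]
The squared coefficients of this linear form sum to $R^0+R^1$. Under Assumptions~\ref{as:mean} and~\ref{as:subg}, the proof of Theorem~\ref{thm:upper} then shows that, with probability at least $1-\delta$, all such pairs satisfy
\[
(\hat\beta_{ij}-\beta_{ij})^2\le2\sigma^2(R^0+R^1)\log(2nm/\delta).
\]
This recovers Theorem~8 of~\cite{cxy}.

\section{Entry-Specific Estimation for Rank-1 Matrices}\label{sec:rank1}

For rank-1 signals, \cite{cxy} states bounds in terms of the maximum number $K\ge1$ of edge-disjoint paths from $u_i$ to $v_j$. We work under Assumption~\ref{as:gauss}.

\paragraph{Lower Bound.}
Lemma~\ref{lem:half} also proves their Theorem~10, using their pair of signals. By Menger's theorem, some vertex set $S$ contains $u_i$, omits $v_j$, and has exactly $K$ edges leaving it. Let all entries of $X$ equal $\sigma/\sqrt{2K}$. Form $Y$ by multiplying each row in $S$ and each column in $S$ by $-1$. Both matrices have rank one, $\onorm{Y-X}^2=2\sigma^2$, and $(Y_{ij}-X_{ij})^2=2\sigma^2/K$. The minimax risk over rank-1 matrices is therefore at least $\sigma^2/((2+2\ee)K)$.

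\paragraph{Upper Bound.}
We do not reprove their Theorem~9, which needs a correction as stated. Observe the $n\times n$ all-ones matrix at the positions $(1,k)$, $(k,k)$ and $(k,1)$ for $2\le k\le n$. There are $K=n-1$ disjoint paths of length three from $u_1$ to $v_1$, and their estimator of $M^\ast_{11}=1$ is
\[
\frac{\sum_{k=2}^nM_{1k}M_{k1}M_{kk}}{\sum_{k=2}^nM_{kk}^2}.
\]
By the law of large numbers, this tends to $1/(1+\sigma^2)$ as $n\to\infty$, while the stated error bound tends to zero for fixed $\sigma$ and $\delta$. The additive results are unaffected.

\section{Conclusion}

The voltage matrix is both the weight matrix of the estimator and an admissible perturbation of the signal. The equality $\onorm{V}^2=V_{ij}=R$ gives the upper bound through the first role and, together with the symmetry of the noise, the lower bound through the second. Lemma~\ref{lem:half} makes no use of additivity. A lower bound in any other low-rank model therefore requires only two signals that are close on $\Omega$ and far apart at the target entry.

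\end{document}
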